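# The Quadratic Cost of Rounding Real-Valued Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many guarantees for submodular set cover, interactive or not, assume integer values. Real-valued functions are then handled by rounding. Plain rounding destroys submodularity, so the known schemes add a concave quadratic and incur an error of order $n^2$ on $n$ elements. In this paper, we prove that this error is unavoidable: an explicit half-integral coverage function is at distance $\Omega(n^2)$ from every integer-valued submodular function. We also determine how large an integer instance must be to reproduce $N$ levels of a real-valued one. On sets of at most $n$ elements the answer is $\Theta(n^2N)$, which shows that the rounding used by He and Yue for smooth interactive submodular set cover is optimal. Over a wide range of $N$, this remains true when only the thresholds must be preserved. For coverage functions on $n$ elements the answer is $nN\min(n,N)$, up to logarithmic factors.

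## 1 Introduction

In submodular set cover [18] and its interactive variants [7, 8, 10], the goal is to drive a submodular utility above a threshold at small cost. The standard analyses count progress in whole units, whereas the utilities that arise in recommendation and summarization are real-valued. He and Yue [10] bridge this gap with an integer-valued surrogate that respects every threshold up to a tolerance.

The difficulty is that submodularity imposes about $n^2 2^n$ inequalities on $2^n$ values, and any tight inequality can be broken by rounding. The known remedy gives every inequality one unit of slack, which moves the function by $\Theta(n^2)$. This device goes back to Iwata's scaling scheme for submodular flows [11], and it remains in use [9, 13]. It looks wasteful. Modular functions and concave functions of cardinality can be rounded with error $O(n)$, and weighted cut functions with error $O(n^{3/2})$. We know of no earlier lower bound beyond the $\Omega(n)$ given by $F(S)=|S|/2$.

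In this paper, we answer two questions. The first is how far a submodular function can be from all integer-valued ones. We show that the answer is $\Theta(n^2)$. The lower bound places no restriction on the form of the integer function or on the time needed to compute it.

The second question is whether a reduction can do better by rescaling, or by preserving only the thresholds. We show that neither helps in the worst case. The proofs rest on new inequalities that bound the mixed differences of a set function by its second differences within blocks.

> **Problem 1** Integer Surrogate
>
> 1. **Given:** a ground set $V$, a horizon $n$, a monotone submodular $F:2^V\to\mathbb R_{\ge0}$ with $F(\emptyset)=0$, and a tolerance $\epsilon>0$.
> 2. **Output:** an integer-valued monotone submodular $F'$ on the sets of size at most $n$, with $F'(\emptyset)=0$.
> 3. **Goal:** represent $F$ to within $\epsilon$ using the smallest possible integers.

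## 2 Background

**Submodular Set Cover.** Write $\partial_iF(S)=F(S\cup\{i\})-F(S\setminus\{i\})$. The function $F$ is monotone if $\partial_iF\ge0$ for all $i$, and submodular if $\partial_i\partial_jF\le0$ for all $i\ne j$. A *coverage function* assigns to each element a set of weighted points, and $F(S)$ is the weight of their union. Submodular set cover asks for a cheapest $S$ with $F(S)\ge\alpha$. For integer data, the greedy algorithm is a $(1+\ln\alpha)$-approximation [18].

**Smooth Interactive Submodular Set Cover.** In this setting [10], the ground set is the set $\mathcal Q\times\mathcal R$ of question/response pairs. Each hypothesis must reach a threshold that depends on its plausibility, so one surrogate has to serve many thresholds at once. The surrogate of [10] is built for all sets of size at most $n=|\mathcal Q|$, however large $\mathcal R$ is. The logarithm of its largest threshold enters the approximation guarantee.

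**Quadratic Rounding.** Let $D=n(n+1)/2+1$ and $\lambda>0$. Following [10, 11], define

$$F'(S)=\lceil\lambda F(S)\rceil+\sum_{i=1}^{|S|}(n+1-i). \tag{1}$$

Second differences of the first term are integers smaller than $2$, and those of the second term equal $-1$. Hence $F'$ is submodular. On sets of size at most $n$ it is also monotone, and $0\le F'-\lambda F\le D$. The choice $\lambda=D/\epsilon$ gives tolerance $\epsilon$. (In [10], $D$ has a further term that preserves a convexity condition on the thresholds.)

## 3 Problem Statement

We consider two versions of Problem 1. All conditions refer to sets of size at most $n$, which is no restriction when $|V|=n$.

**Version 1: Value Surrogates.** We require $|F'-\lambda F|\le\lambda\epsilon$ for some freely chosen $\lambda>0$. The *resolution* of the instance is $N=\max F/\epsilon$, and the *size* of the surrogate is $\max F'$.

**Version 2: Threshold Surrogates.** We are given the thresholds $\epsilon,2\epsilon,\dots,N\epsilon$, and require numbers $\alpha'_1,\dots,\alpha'_N$ such that

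$$F(S)\ge j\epsilon\ \Longrightarrow\ F'(S)\ge\alpha'_j\ \Longrightarrow\ F(S)\ge j\epsilon-\epsilon. \tag{2}$$

The *size* is $\alpha'_N$. These are the properties established in Lemmas B.1–B.3 of [10]. They allow $F'$ to distort the values of $F$ nonlinearly.

In both versions, (1) gives size $O(n^2N)$. For Version 2, take $\alpha'_j=Dj$.

## 4 Construction & Main Results

Two natural lower bound methods are unavailable. The submodular cone is rational, so every linear inequality valid for its integer points holds on the whole cone. Counting also fails, because even matroids are doubly exponential in number [14]. We instead derive a local obstruction from a global error bound.

### 4.1 Approach Outline

Our hard instances apply the OR construction of Guillory and Bilmes [8], which also underlies the meta-objective of [10], to counting constraints.

**Definition 4.1** (Gadget). *Take disjoint blocks $V_{cb}$, each of size at least $m$, for copies $c\le r$ and positions $b\le d$. Define*

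$$P(S)=\sum_{c=1}^r\Big(m^d-\prod_{b=1}^d\max\big(m-|S\cap V_{cb}|,\,0\big)\Big).$$

*A set is* basic *if it has at most $m$ elements in each block.*

The marginal gains of $P$ are non-negative and non-increasing, so $P$ is monotone submodular. Its maximum is $M=rm^d$. If all blocks have size exactly $m$, then every set is basic and $P$ is a coverage function: it counts the tuples in $\bigcup_c V_{c1}\times\dots\times V_{cd}$ that meet $S$.

**Definition 4.2** (Rigidity). *A gadget is $\kappa$-rigid if, for every $\theta\in(0,1/2]$ and every integer-valued monotone submodular $g$ on the basic sets, $\max|g-\theta P|\ge\kappa\theta$.*

On basic sets, the residual $\rho=g-\theta P$ has two properties.

* **(a)** It is submodular in the coordinates $\bigcup_cV_{cb}$ for each $b$, because $P$ is affine in them.
* **(b)** If $I$ contains one element from each block of one copy, then $|\partial_I\rho|\ge\theta$ everywhere, where $\partial_I=\prod_{i\in I}\partial_i$. This holds because $\partial_IP=\pm1$ and $\partial_Ig$ is an integer.

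We show that if $\rho$ is small, then (a) forces some mixed difference to be small, which contradicts (b). Throughout, $C$ denotes a sufficiently large absolute constant that may change from line to line. The proofs appear in the supplementary material.

### 4.2 Distance to Integer-Valued Functions

Our main result uses one copy with five blocks.

**Theorem 4.3.** *For every $n\ge C$ there is a half-integral coverage function $F$ on $n$ elements such that every integer-valued submodular $g$, monotone or not, satisfies*

$$\max_S|g(S)-F(S)|\ge n^2/C.$$

The function is $F=P/2$. Together with (1), this determines the worst-case rounding error up to a constant factor. Equivalently, the integer polymatroid $P$ is at distance $\Omega(n^2)$ from every submodular function with even values. A scaling scheme therefore cannot drop even one bit of precision without quadratic error.

### 4.3 Value Version

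When the ground set is large, as it is when there are many possible responses, two blocks suffice. The bound is then tight at every resolution above a constant.

**Theorem 4.4.** *For all $n,N\ge C$ there is an instance of resolution $N$, on a finite ground set, all of whose value surrogates have size at least $n^2N/C$.*

When $|V|=n$, we use many copies with three blocks each.

**Theorem 4.5.** *Let $n,N\ge C$ and $\mu=\min(n,N)$. Every coverage function on $n$ elements with resolution $N$ has a value surrogate of size at most $CnN\mu$. Some such function requires size at least $nN\mu/(C\ln^4\mu)$. If $N\ge Cn^3$, some such function requires size at least $n^2N/C$.*

### 4.4 Multiple Thresholds Version

A threshold surrogate can gain slack by composing $F$ with a concave function. We show that any such distortion is nearly affine on some interval, and we place a rigid gadget there.

**Theorem 4.6.** *Let $n\ge C$ and $C\ln n\le N\le2^{n/8}$. There is an instance all of whose threshold surrogates have size at least $n^2N/C$. If moreover $N\ge Cn^9\ln n$, the instance can be a coverage function on exactly $n$ elements.*

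## 5 Summary of Results & Discussion

The table lists the worst-case surrogate sizes. The notation $\tilde\Theta$ hides a factor $\ln^4\min(n,N)$.

| Functions | Ground set | Version | Resolution | Size |
|---|---|---|---|---|
| Submodular | Arbitrary | Value | $N\ge C$ | $\Theta(n^2N)$ |
| Submodular | Arbitrary | Threshold | $C\ln n\le N\le2^{n/8}$ | $\Theta(n^2N)$ |
| Submodular | $n$ elements | Value | $N\ge Cn^3$ | $\Theta(n^2N)$ |
| Submodular | $n$ elements | Value | $N\ge n$ | $\tilde\Theta(n^2N)$ |
| Submodular | $n$ elements | Threshold | $Cn^9\ln n\le N\le2^{n/8}$ | $\Theta(n^2N)$ |
| Coverage | $n$ elements | Value | $N\ge C$ | $\tilde\Theta(nN\min(n,N))$ |

In the range of Theorem 4.6, any guarantee of the form $1+\ln(\text{largest surrogate threshold})$ is at least $\ln N+2\ln n-O(1)$ in the worst case. This limits reductions to the integer case, and does not limit algorithms that work directly with real values. For example, a direct analysis of the non-interactive greedy algorithm gives $1+\ln N$ [5].

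Our bounds do not match for general submodular functions when $|V|=n$ and $N\ll n$. We have not optimized the constants.

## 6 Other Related Work

The closest earlier results are the upper bounds of Iwata [11] and of He and Yue [10]. A related relaxation by the complete graph drives the minimization algorithm of Iwata, Fleischer and Fujishige [12]. Harks [9] uses quadratic rounding for polymatroid congestion games, and Jiang et al. [13] use it to encode value oracles with finitely many bits.

Another line of work asks how far an approximately submodular [3] or approximately modular [4] function is from an exact one. There the target class is convex, so linear duality applies. Our target class is discrete.

Sparsification replaces a sum of submodular functions by a few reweighted terms; see [2] for recent bounds. Lower bounds for it either restrict the output to such sums or bound its description length, as in [1]. Our surrogates may be arbitrary polymatroids with exponentially long descriptions.

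Lemma A.2 adapts Pisier's argument for lifting Rademacher series from a quotient space [17]. Comparing polynomial approximations across scales (Lemma A.3) and touching by a paraboloid (Lemma B.1) are standard ideas from elliptic regularity theory.

## 7 Conclusions

We proved that the worst-case distance from a submodular function to an integer-valued one is $\Theta(n^2)$. We also showed that quadratic rounding gives optimal surrogates for real-valued submodular set cover, including when only the thresholds have to be preserved.

# Supplementary Material

A *box* is obtained by fixing some coordinates and leaving the others *free*. We identify it with a cube $\{\pm1\}^k$ and take norms under the uniform measure. The mean of $\partial_Iu$ is $2^{|I|}\hat u(I)$, where $\hat u(I)$ is the Fourier coefficient. We use three published facts.

* **Hypercontractivity** [16, Theorems 9.21 and 9.22]. If $u$ has degree at most $k$, then $\|u\|_2\le e^k\|u\|_1$, and $\|u\|_q\le(q-1)^{k/2}\|u\|_2$ for $q\ge2$.
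* **Khinchin–Kahane inequality** [15]. For vectors $a_i$, independent uniform signs $x_i$ and any seminorm, $(\mathbb E\|\sum x_ia_i\|^2)^{1/2}\le\sqrt2\,\mathbb E\|\sum x_ia_i\|$.
* **Product Ramsey theorem** [6]. Fix $a,b,m$ and a number of colors. If $A$ and $A'$ are large enough, every coloring of $\binom Aa\times\binom{A'}b$ is constant on $\binom Za\times\binom{Z'}b$ for some $m$-element sets $Z\subseteq A$ and $Z'\subseteq A'$.

We write $\rho=g-\theta P$, and let $B$ be the maximum of $|\rho|$ over basic sets.

## A Analysis of the Distance to Integer-Valued Functions

Let all blocks have even size $m\ge4$. Define a random box as follows.

1. Draw $p_1,\dots,p_d$ independently and uniformly from $[1/4,3/4]$.
2. Declare a uniformly random half of each block free.
3. Include each remaining element of $V_{cb}$ independently with probability $p_b$.

Let $X$ be a uniform point of this box. For uniformly random distinct free elements $i,i'\in V_{cb}$, put

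$$\gamma_{cb}=\mathbb E|\partial_i\rho(X)|,\qquad\eta_{cb}=\mathbb E|\partial_i\partial_{i'}\rho(X)|.$$

**Lemma A.1.** *For each $b$, we have $\sum_c\gamma_{cb}\le CB/m$ and $\sum_c\eta_{cb}\le CB/m^2$.*

*Proof.* We first treat non-free elements. Condition on the free sets and on all coordinates other than the non-free ones in $\bigcup_cV_{cb}$. By (a), $\rho$ restricts to a submodular function $u$ with $|u|\le B$.

Let $\bar u(p)$ be the mean of $u$ under inclusion probability $p$. Then $-\bar u''(p)=\sum_{j\ne j'}\mathbb E_p|\partial_j\partial_{j'}u|$. Since $\bar u$ is concave and bounded by $B$ on $[0,1]$,

$$\int_{1/4}^{3/4}\sum_{j\ne j'}\mathbb E_p|\partial_j\partial_{j'}u|\,dp=\bar u'(1/4)-\bar u'(3/4)\le16B.$$

Next, let $w_j$ be the marginal gains of $u$ along any ordering. Submodularity gives $\sum_{j\in Z}w_j\le u(Z)-u(\emptyset)\le2B$ for every $Z$. The full sum is at least $-2B$, so $\sum_j|w_j|\le6B$. Ordering by independent uniform arrival times gives

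$$\int_0^1\sum_j\mathbb E_p|\partial_ju|\,dp\le6B.$$

Each block has $m/2$ non-free elements. Hence both claims hold with random non-free $j,j'\in V_{cb}$ in place of $i,i'$.

Now exchange the roles of $(i,i')$ and $(j,j')$. This preserves the joint law of the free set and the two pairs. So $\mathbb E|\partial_j\partial_{j'}\rho(X)|$ equals the mean of $|\partial_i\partial_{i'}\rho|$ at a point distributed as $X$, except that its coordinates $j,j'$ are uniform. Any law on two bits has density at most $4$ with respect to the uniform law. Therefore $\eta_{cb}\le4\,\mathbb E|\partial_j\partial_{j'}\rho(X)|$. Likewise, $\gamma_{cb}\le2\,\mathbb E|\partial_j\rho(X)|$. □

Call a function on a product of $d$ cubes *multi-affine* if it is affine on each cube when the others are fixed. Orthogonal projection onto these functions has large norm in $L^1$, so the next lemma chooses the approximation nonlinearly.

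**Lemma A.2.** *Let $u$ be a function on a product of $d$ cubes, and let $\delta_b$ be its $L^1$ distance to the functions that are affine on cube $b$. Then its $L^1$ distance to the multi-affine functions is at most $C_d\sum_b\delta_b$, where $C_d$ depends only on $d$.*

*Proof.* We induct on $d$, with $C_1=1$. Let $x$ range over the last cube. Let $\mathcal M$ be the space of multi-affine functions on the other $d-1$ cubes, and let $\nu$ be the seminorm given by $L^1$ distance to $\mathcal M$.

Choose $a(x,\cdot)=a_0+\sum_ix_ia_i$ with $\|u-a\|_1=\delta_d$. Apply the induction hypothesis to each $u(x,\cdot)$ and average over $x$. This gives

$$\mathbb E_x\,\nu(a(x,\cdot))\le\Delta:=\delta_d+C_{d-1}\sum_{b<d}\delta_b.$$

Multiplying $a_0$ by an independent sign does not change the law of $\nu(a(x,\cdot))$, so the Khinchin–Kahane inequality applies. For each $x$, let $\phi(x,\cdot)\in\mathcal M$ be nearest to $a(x,\cdot)$. With $\|v\|_*=(\mathbb E_x\|v(x,\cdot)\|_1^2)^{1/2}$, we get

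$$\|a-\phi\|_1\le\Delta,\qquad\|a-\phi\|_*\le\sqrt2\Delta.$$

It remains to make $\phi$ affine in $x$. Let $T$ be the averaging operator that resamples each $x_i$ independently with probability $1/2$. It is a contraction for $\|\cdot\|_*$, and it multiplies the part of degree $j$ in $x$ by $2^{-j}$. Put $R=(T-1)(T-\tfrac12)$. Then $Ra=0$, so

$$\|R\phi\|_*=\|R(\phi-a)\|_*\le3\sqrt2\Delta.$$

On every degree $j\ge2$, the multiplier of $R$ is at least $3/16$. Let $\phi^{\le1}$ be the part of $\phi$ of degree at most one in $x$, which is multi-affine. Each $(R\phi)(x,\cdot)$ lies in $\mathcal M$ and so has degree at most $d-1$. Parseval's identity and hypercontractivity give

$$\|\phi-\phi^{\le1}\|_1\le\tfrac{16}3\|R\phi\|_2\le\tfrac{16}3e^{d-1}\|R\phi\|_*\le16\sqrt2\,e^{d-1}\Delta.$$

Hence $\|u-\phi^{\le1}\|_1\le(2+16\sqrt2\,e^{d-1})\Delta$. □

**Lemma A.3.** *Let $r=1$ and $d=5$, and let the blocks have size $m\ge4$, a power of two. Then the gadget is $(m^2/C)$-rigid, even against non-monotone $g$.*

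*Proof.* Let $Q_{m/2}$ be the random box above, where the subscript counts the free coordinates in each block. Obtain $Q_s$ from $Q_{2s}$ by fixing a uniformly random half of the free coordinates in each block to uniform values. Continue until $Q_1$, and let $I$ be its five free coordinates.

Let $\phi_s$ be a best multi-affine approximation to $\rho$ in $L^1(Q_s)$, chosen as a function of $Q_s$, and let $\Delta_s$ be its error.

*Approximation error.* For any $u$ on a cube, expanding twice in martingale differences gives

$$u=\mathbb Eu+\sum_i\hat u(\{i\})x_i+\frac14\sum_{i'<i}x_ix_{i'}\,\mathbb E[\partial_i\partial_{i'}u\mid x_1,\dots,x_{i'-1}].$$

So the $L^1$ distance from $u$ to the affine functions is at most $\sum_{i'<i}\|\partial_i\partial_{i'}u\|_1$. A random free pair in a block of $Q_s$, together with a uniform point of $Q_s$, has the same law as in $Q_{m/2}$. Lemmas A.1 and A.2 therefore give

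$$\mathbb E\Delta_s\le Cs^2\sum_b\eta_{1b}\le Cs^2B/m^2. \tag{3}$$

*Mixed differences.* Let $v$ be multi-affine on $Q_s$ and determined by $Q_{m/2},\dots,Q_s$. Given these boxes, $I$ is uniform among $s^5$ tuples, and $\partial_Iv=32\,\hat v(I)$ is a constant. By Cauchy–Schwarz, Parseval's identity and hypercontractivity,

$$\mathbb E_I|\partial_Iv|\le32s^{-5/2}\|v\|_2\le Cs^{-5/2}\|v\|_1. \tag{4}$$

*Summing over scales.* Every function on $Q_1$ is multi-affine, so $\phi_1=\rho$ there. On $Q_1$ we thus have

$$\partial_I\rho=\partial_I\phi_{m/2}+\sum_{s=1,2,4,\dots,m/4}\partial_I(\phi_s-\phi_{2s}).$$

Given $Q_{2s}$, a uniform point of the random box $Q_s$ is uniform in $Q_{2s}$. Hence

$$\mathbb E\|\phi_s-\phi_{2s}\|_{L^1(Q_s)}\le\mathbb E\Delta_s+\mathbb E\Delta_{2s}.$$

Also $\|\phi_{m/2}\|_1\le2B$, because zero is a candidate approximation. Combining (b), (3) and (4),

$$\theta\le\mathbb E|\partial_I\rho|\le\frac{CB}{m^{5/2}}+\frac{CB}{m^2}\sum_{s=1,2,4,\dots}s^{-1/2}\le\frac{CB}{m^2}.\qquad\square$$

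*Proof of Theorem 4.3.* Let $m$ be the largest power of two with $5m\le n$. Take $F=P/2$ for the gadget of Lemma A.3, and let the remaining elements cover nothing. Apply the lemma with $\theta=1/2$ to the restriction of $g$ to the gadget. □

## B Analysis of Value Version

**Lemma B.1.** *Let $r=1$ and $d=2$, and let $m$ be even. If the two blocks are sufficiently large in terms of $m$, then the gadget is $(m^2/48)$-rigid.*

*Proof.* Suppose that $B<\theta m^2/48$. Then $g$ takes integer values in $[-m^2,m^2]$. Apply the product Ramsey theorem successively to all pairs $a,b\le m$. This gives sub-blocks of size $m$ on which $g$ depends only on the two counts $(a,b)$.

We may thus view $\rho$ as a function on $\{0,\dots,m\}^2$. By (a) it is concave in each variable. By (b) its mixed differences have absolute value at least $\theta$, so $B>0$.

Put $\tau=12B/m^2$ and

$$\Psi(a,b)=\rho(a,b)+\tau\big((a-m/2)^2+(b-m/2)^2\big).$$

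Then $\Psi\ge2B$ on the boundary and $\Psi\le B$ at the center. So $\Psi$ has an interior minimizer $(a_0,b_0)$. Let $w(i,j)=\Psi(a_0+i,b_0+j)-\Psi(a_0,b_0)$.

The function $w$ is non-negative, vanishes at the origin, and has second differences at most $2\tau$ along each axis. Therefore

$$w(1,0)\le2\tau,\qquad w(0,1)\le2\tau,\qquad w(1,1)\le2w(1,0)+2\tau.$$

It follows that $|w(1,1)-w(1,0)-w(0,1)|\le4\tau$. The expression inside is a mixed difference of $\rho$, so $\theta\le48B/m^2$, a contradiction. □

**Lemma B.2.** *Let $H$ be a function on a box, let $J,J'$ be disjoint nonempty sets of free coordinates, and let $q\ge2$. The average of $|\mathbb E\,\partial_j\partial_lH|$ over $j\in J$ and $l\in J'$ is at most*

$$\frac{Cq}{\sqrt{|J||J'|}}\big(\|H\|_1+e^{-q}\|H\|_\infty\big).$$

*Proof.* Let $Y=\sum_{j,l}\operatorname{sign}(\hat H(\{j,l\}))x_jx_l$. Hypercontractivity gives $\|Y\|_q\le q\sqrt{|J||J'|}$. By Hölder's inequality,

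$$\sum_{j,l}|\hat H(\{j,l\})|=\mathbb E[HY]\le\|H\|_1^{1-1/q}\|H\|_\infty^{1/q}\|Y\|_q.$$

The product of the first two factors is at most $e(\|H\|_1+e^{-q}\|H\|_\infty)$. □

**Lemma B.3.** *Let $d=3$, and let the blocks have even size $m\ge C$. For every $r$, the gadget is $\big(rm^2/(C\ln^2m)\big)$-rigid.*

*Proof.* We use the random box and the point $X$ of Appendix A.

*A uniform bound within each copy.* Let $X_{-c}$ be $X$ with copy $c$ removed. Let $\omega_c$ be the gain in $g$ from adding all of copy $c$ to $X_{-c}$.

Write $\omega_c$ as a sum of non-negative marginal gains along a fixed ordering of the copy. By submodularity, $g(X)-g(X_{-c})$ is at least the sum of the gains of the elements that lie in $X$. Given $X_{-c}$, each element lies in $X$ with probability at least $1/4$. Submodularity also gives $\sum_c(g(X)-g(X_{-c}))\le g(X)-g(\emptyset)$. Hence

$$\sum_c\mathbb E\omega_c\le4(\theta rm^3+2B).$$

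With $X_{-c}$ fixed, the first differences of $g$ in copy $c$ lie in $[0,\omega_c]$. So the first differences of $\rho$ there, and its second differences within a block, are bounded in absolute value by $\Omega_c=\omega_c+\theta m^2$.

*Revealing one copy.* Fix $c$, and condition on the box and on $X_{-c}$. Randomly order the free coordinates in each of the three blocks, and let $I=\{i,j,l\}$ consist of the last ones. For $s=m/2,\dots,2$, reveal the next coordinate of $X$ in each block in turn.

Track the conditional mean of $\partial_I\rho(X)$ given the orderings and the revealed values. Its final value is $\partial_I\rho(X)$, because this quantity does not depend on the coordinates in $I$.

Suppose that a coordinate $v$ of the first block is revealed in round $s$. The mean changes by $\pm\frac12\mathbb E\,\partial_j\partial_lH$, where $H=\partial_v\partial_i\rho$ on the current box. Given this box, $v$ and $i$, the pair $(j,l)$ is uniform on a product of two sets of size at least $s/2$. Apply Lemma B.2 with $q=5\ln m$, and average over all randomness. The expected absolute change is at most

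$$\frac{C\ln m}{s}\big(\eta_{c1}+m^{-5}\,\mathbb E\Omega_c\big).$$

The other two blocks are symmetric. The same lemma with $H=\partial_i\rho$ bounds the expected absolute initial value by $(C\ln m/m)(\gamma_{c1}+m^{-5}\,\mathbb E\Omega_c)$. Summing over $s$ and using (b),

$$\theta\le C\ln^2m\Big(\frac{\gamma_{c1}}m+\sum_b\eta_{cb}+\frac{\mathbb E\Omega_c}{m^5}\Big).$$

Summing over $c$ and applying Lemma A.1 gives $r\theta\le C\ln^2m\,(B+r\theta)/m^2$. For large $m$, the term $r\theta$ on the right is absorbed into the left side. □

**Lemma B.4.** *Suppose that a gadget is $\kappa$-rigid, $rdm<n$, and $N\ge\max(2,2M/\kappa)$. Adding one element gives an instance of resolution $N$ whose value surrogates have size at least $\kappa N/8$.*

*Proof.* Set $\epsilon=\kappa/2$ and add a modular element of weight $N\epsilon-M\ge0$. The maximum $N\epsilon$ is attained on a set of size at most $n$.

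On basic sets, a surrogate satisfies $|F'-\lambda P|\le\lambda\kappa/2$, so rigidity forces $\lambda>1/2$. Hence $\max F'\ge\lambda(N-1)\epsilon\ge\kappa N/8$. □

*Proof of Theorem 4.4.* Use Lemma B.1 with the largest even $m<n/2$. Since $M/\kappa=48$, Lemma B.4 applies whenever $N\ge96$. □

*Proof of Theorem 4.5.* For the upper bound, sample $t=\lceil(n+2)N^2\rceil$ coverable points independently in proportion to their weights. Let $F'(S)$ count the samples covered by $S$, and put $\lambda=t/(N\epsilon)$. By Hoeffding's inequality, each $S$ violates the tolerance with probability at most $2e^{-2t/N^2}<2^{-n}$. So some sample gives a surrogate of size $t$. Use the smaller of this surrogate and (1).

For the lower bound, let $m$ be the largest even integer below $\mu/(C'\ln^2\mu)$ for a large constant $C'$, and let $r=\lfloor(n-1)/(3m)\rfloor$. Lemma B.3 gives $\kappa\ge n\mu/(C\ln^4\mu)$. Also $2M/\kappa=O(m\ln^2m)$, which is at most $N$ by the choice of $C'$. Apply Lemma B.4.

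If $N\ge Cn^3$, use Lemma A.3 instead, with $\kappa=\Theta(n^2)$ and $M=O(n^5)$. In both cases, pad the ground set with elements that cover nothing. □

## C Analysis of Multiple Thresholds Version

**Lemma C.1.** *Suppose that a gadget is $\kappa$-rigid with $\kappa\ge2$, and let $W=\max(7,\lceil10M/\kappa\rceil)$. If $N\ge CW^3\ln\kappa$ and $rdm+3\lceil\log_2N\rceil\le n$, then adding $3\lceil\log_2N\rceil$ modular elements gives an instance whose threshold surrogates have size greater than $\kappa N/80$.*

*Proof.* A *counter* consists of $\lceil\log_2N\rceil$ elements of weights $1,2,4,\dots$. Let $F$ be $(10/\kappa)P$ plus the values of three counters, and let $\epsilon=1$. Suppose that some threshold surrogate has $\alpha'_N\le\kappa N/80$.

*The distortion is nearly concave.* For $0\le j\le N$, define

$$\psi(j)=\min\{F'(S):F(S)\ge j,\ |S|\le n\}.$$

This function is integer-valued and non-decreasing, and $\psi(j)\ge\alpha'_j$ for $j\ge1$. By (2), whenever $j=\lfloor F(S)\rfloor\le N-2$,

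$$\psi(j)\le F'(S)<\psi(j+2). \tag{5}$$

One counter attains every such $j$. For these $j$ we therefore have $\psi(j+2)\ge\psi(j)+1$ and, by (2), $\psi(j)<\alpha'_N$.

Write $\delta_\ell(t)=\psi(t+\ell)-\psi(t)$. Let $t+2\le t'$ and $t'+\ell+2\le N$. Take sets in the three counters with values $t$, $t'-t-2$ and $\ell+2$. Adding the third set to the union of the first two gains no more than adding it to the first alone. By (5),

$$\delta_\ell(t')\le\delta_{\ell+4}(t). \tag{6}$$

*Two nearby slopes almost agree.* Define

$$\Lambda=(W+6)(W+7),\qquad t_i=\lfloor N/2\rfloor+i\Lambda,\qquad\sigma_i=\delta_\Lambda(t_i)/\Lambda,$$

for $0\le i\le N/(4\Lambda)$. Since $N\ge C\Lambda$, every use of (6) below is within its range. Since $\Lambda$ is even, $\sigma_i\ge1/2$.

The interval $[0,t_0]$ contains at least $N/(4\Lambda)$ consecutive windows of length $\Lambda+4$, and their increments sum to at most $\alpha'_N$. By (6), $\sigma_i\le4\alpha'_N/N\le\kappa/20$.

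Thus all slopes lie in $[1/2,\kappa/20]$. There are at least $CW\ln\kappa$ of them, so some $i$ satisfies

$$\sigma_i\le(1+1/W)\sigma_{i+2}.$$

Put $s=\sigma_{i+2}$ and $t=t_{i+1}$.

*The distortion is nearly affine near $t$.* Let $0\le\ell\le W+2$. The interval $[t_i,t_{i+1}]$ contains at least $\Lambda/(\ell+5)$ consecutive windows of length $\ell+4$. By (6),

$$\delta_\ell(t)\le\sigma_i(\ell+5)\le s(\ell+7).$$

For $\ell\ge6$, the interval $[t_{i+2},t_{i+2}+\Lambda]$ is covered by at most $\Lambda/(\ell-5)$ consecutive windows of length $\ell-4$. By (6),

$$\delta_\ell(t)\ge s(\ell-5).$$

This last bound is trivial for $\ell\le5$.

*Contradiction.* Fix one counter at the value $t$ and leave the others empty. Let $g$ be the resulting restriction of $F'-\psi(t)$ to the basic sets of the gadget. It is integer-valued, monotone and submodular.

For $p=(10/\kappa)P(S)\in[0,W]$, inequality (5) gives

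$$s(p-6)\le\delta_{\lfloor p\rfloor}(t)\le g(S)\le\delta_{\lfloor p\rfloor+2}(t)\le s(p+9).$$

With $\theta=10s/\kappa\in(0,1/2]$, we obtain $|g-\theta P|\le9s<\kappa\theta$. This contradicts rigidity. □

*Proof of Theorem 4.6.* Since $N\le2^{n/8}$, the counters use at most $n/2$ elements.

For the first claim, apply Lemma C.1 to the gadget of Lemma B.1 with the largest even $m\le n/4$. Here $\kappa=\Theta(n^2)$ and $W=O(1)$.

For the second claim, apply it to the gadget of Lemma A.3 with the largest power of two $m\le n/10$. Here $\kappa=\Theta(n^2)$ and $W=O(n^3)$. Non-negative modular functions are coverage functions, so after padding the instance is a coverage function on exactly $n$ elements. □
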